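# An Elementary Analysis of Residual Randomization in High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a self-contained proof of the main theorem of Wang, Lee, Toulis and Kolar (2021), which bounds the Wasserstein distance between the oracle and attainable randomization distributions of the debiased Lasso under sub-Weibull covariates and errors. The original argument depends on a chain of results about Orlicz norms, sparse operator norms and restricted strong convexity. We replace that chain by one scalar moment inequality, proved by expanding a power. The proof gives the stated constant, with a failure probability that no longer depends on the number of group actions. A separate argument settles a boundary case that the original proof does not cover.

## 1. Introduction

Inference for a coefficient of a sparse linear model usually starts from the Lasso and corrects its bias (Zhang & Zhang, 2014; Javanmard & Montanari, 2014). The corrected estimate then needs a reference distribution. Residual randomization (Freedman & Lane, 1983; Toulis, 2019) builds one by permuting the residuals or changing their signs. Wang et al. (2021) adapted this method to the Lasso. Their Theorem 1 shows that the resulting distribution is close to that of an oracle which knows the errors, even for heavy-tailed data.

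The probabilistic content of their proof comes from Kuchibhotla & Chakrabortty (2018). The maximal inequality of that paper (Theorem 3.4) rests on generalized Bernstein–Orlicz norms and the techniques of Adamczak (2008). Its Lasso bound (Theorem 4.5) also uses uniform operator norm estimates for submatrices, Lemma 12 of Loh & Wainwright (2012), and the framework of Negahban et al. (2012). Wang et al. then go back into that proof to convert an $\ell_2$ bound into an $\ell_1$ bound. Later work has sharpened sub-Weibull concentration (Shen & Lv, 2026) and weakened the tail assumptions for debiasing (Voltarelli & Oliveira, 2026), but we know of no other proof of the theorem.

### 1.1 Contributions

Our proof uses none of these results. It makes three changes.

1. **One scalar inequality supplies the concentration.** Lemma 1 is a moment version of the inequality of Kuchibhotla & Chakrabortty, obtained from the multinomial theorem. Bounding a moment by a product is in the spirit of Latała (1997), and the truncation level is of the order used by Adamczak (2008).
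2. **The triangle inequality replaces the union bound over group actions.** This removes their number from the theorem.
3. **An identity replaces the geometry of sparse vectors.** If $u,w$ are independent with mean $v$, then $v^\top Av=\mathbb E\,u^\top Aw$. We draw $u,w$ by Maurey's method (Pisier, 1981), which was applied to restricted eigenvalues by Rudelson & Zhou (2013) and Oliveira (2013). With two independent draws, no net or diagonal correction is needed.

From Wang et al. we keep the coupling, the comparison with $\Sigma^{-1}a$, and the splitting of a permutation into halves. The short Lasso calculation is standard (Bickel et al., 2009).

Supplement A is the whole proof for every case covered by the earlier argument. The hypotheses also admit a boundary case that the earlier argument misses (Remark 2). It is more delicate, and Supplement B proves it.

## 2. Methodology

### 2.1 Setup

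We write $|\cdot|_r$ for vector norms, $|A|_\infty$ for the largest absolute entry of a matrix, and $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$. For $0<\alpha\le2$, let $\|Z\|_{\Psi_\alpha}=\inf\{\kappa>0:\mathbb E e^{|Z/\kappa|^\alpha}\le2\}$. Throughout, $n$ is even, $p\ge2$, and
$$q=2/\alpha\ge1,\qquad \ell=\log(2n),\qquad L=\log(np).$$

The model is $Y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$ and $|\beta|_0\le s$. The pairs $(x_i,\varepsilon_i)$ are independent, and $\mathbb E\,x_i\varepsilon_i=0$. Put $S=X^\top X/n$ and
$$\hat\beta\in\arg\min_{\beta'}\ \frac1{2n}|Y-X\beta'|_2^2+\lambda_1|\beta'|_1,\qquad \Delta=\hat\beta-\beta .$$
The residuals are $\hat\varepsilon=\varepsilon-X\Delta$.

### 2.2 High-Dimensional Residual Randomization

We recall the procedure of Wang et al. for testing $a^\top\beta$. Their debiasing matrix $M$ enters only through $m=M^\top a$. Given a finite set $\mathcal G$ of $n\times n$ matrices, let
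$$\rho=\frac1{|\mathcal G|}\sum_{G\in\mathcal G}|X^\top GX/n|_\infty,\qquad m_\lambda\in\arg\min\{|m'|_1:\ |a-Sm'|_\infty\le\lambda\}.$$
For a fixed $\delta\ge1$, the procedure takes $m=m_{\lambda^\star}$, where $\lambda^\star$ minimizes
$$\delta|a-Sm_\lambda|_\infty+\rho|m_\lambda|_1 \tag{1}$$
over feasible $\lambda\in[0,1)$.

Fix the data and draw $G$ uniformly from $\mathcal G$. The *oracle distribution* $F$ and the *attainable distribution* $\hat F$ are the respective laws of
$$\sqrt n\,(a-Sm)^\top\Delta+\frac{m^\top X^\top G\varepsilon}{\sqrt n}\qquad\text{and}\qquad\frac{m^\top X^\top G\hat\varepsilon}{\sqrt n}. \tag{2}$$
We denote their Wasserstein-1 distance by $d_1(F,\hat F)$.

## 3. Main Results

We begin with the scalar inequality, then give the conditions and their consequences. Proofs are in the supplement.

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be independent, with $N\le n$. Suppose $\sum_i\operatorname{var}(Z_i)\le V$ and $\|Z_i\|_k\le K(qk)^q$ for all real $k\ge1$. Then, for $t\ge2$ and $c=4e(4q)^q$,*
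$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_t\le\max\{2\sqrt{Vt},\ cK(\ell t)^q\}.$$

The following are the conditions of Theorem 1 of Wang et al. As there, $C_\alpha$ and $C_{\alpha/2}$ are constants depending only on $\alpha$. Any sufficiently large values will do, and Supplement A needs only that both be at least $60(6q)^q$.

**Condition 1 (Covariates).** The $x_i$ are i.i.d. and centered. Their covariance $\Sigma$ has extreme eigenvalues $0<\lambda_{\min}\le\lambda_{\max}$. For every $j$ and every unit vector $\theta$,
$$\|x_{ij}\|_{\Psi_\alpha}\le\kappa,\qquad\|\theta^\top\Sigma^{-1/2}x_i\|_{\Psi_\alpha}\le\kappa .$$
Put $\bar m=\Sigma^{-1}a$. Let $\Gamma$ be the largest second moment among the variables $x_{1j}x_{1k}$, $(\bar m^\top x_1)x_{1j}$ and $(\bar m^\top x_1)x_{2j}$.

**Condition 2 (Sample Size).** With $\kappa^\star=\kappa^2\max\{|a|_2\sqrt{\lambda_{\max}/\lambda_{\min}},1\}$,
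$$n>\max\Big\{\frac{4C_\alpha^2(\kappa^\star)^2\ell^{2q}(3L)^{2q-1}}{\Gamma},\ 64\,\Gamma\log(np^3)\Big\}.$$

**Condition 3 (Exchangeability or Sign Symmetry).** Either every $G\in\mathcal G$ is a permutation matrix that exchanges two halves of $\{1,\dots,n\}$, or every $G\in\mathcal G$ is diagonal with half its diagonal entries $1$ and half $-1$. The halves may depend on $G$.

**Condition 4 (Lasso).** The errors satisfy $\|\varepsilon_i\|_{\Psi_\alpha}\le\kappa$. Define
$$\Upsilon_h=\sup_{|\theta|_0\le h,\ |\theta|_2\le1}\operatorname{var}\big[(x_1^\top\theta)^2\big],\qquad t_h=h\log\frac{36np}h,$$
$$\Xi_h=14\sqrt2\sqrt{\frac{\Upsilon_ht_h}n}+\frac{C_\alpha\kappa^2h(\ell t_h)^q}n,$$
and assume that
$$\lambda_{\min}\ge54\min_{1\le h\le p}\Xi_h\,(1+32s/h). \tag{3}$$
With $\sigma^2=\max_{i,j}\operatorname{var}(x_{ij}\varepsilon_i)$, assume also that
$$\lambda_1=14\sqrt2\,\sigma\sqrt{\frac Ln}+\frac{C_{\alpha/2}\kappa^2(2\ell L)^q}n,\qquad n>\frac{C_{\alpha/2}^2\kappa^4L^{4q-1}}{\sigma^2}. \tag{4}$$

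The next two lemmas describe the event on which the theorem holds.

**Lemma 2.** *Under Conditions 1–4, let $b=8\sqrt{\Gamma\log(np^3)/n}$. With probability at least $1-2/(np)$,*
$$|a-S\bar m|_\infty\le b,\qquad\rho\le b,\qquad|X^\top\varepsilon/n|_\infty\le\lambda_1/2 .$$

**Lemma 3.** *Under Condition 1 and (3), with probability at least $1-1/n$,*
$$v^\top Sv\ge\tfrac12\lambda_{\min}|v|_2^2\qquad\text{whenever }|v|_1\le4\sqrt s\,|v|_2 .$$

**Theorem 1 (Sub-Weibull Errors and Covariates).** *Under Conditions 1–4, with probability at least $1-2/(np)-1/n$,*
$$d_1(F,\hat F)\le\frac{56\,(\delta+|\Sigma^{-1}a|_1)\,s\lambda_1\sqrt{\Gamma L}}{\lambda_{\min}}. \tag{5}$$
*In the high-dimensional setting $p\ge n$, and also for every $p$ when $\alpha\ge1$, it follows that*
$$d_1(F,\hat F)\le\frac{1360\,(\delta+|\Sigma^{-1}a|_1)\,\sigma s\sqrt\Gamma}{\lambda_{\min}}\,\frac{\log(np)}{\sqrt n}. \tag{6}$$
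*For all $p$ and $\alpha$, (6) holds if the constant $C_{\alpha/2}$ in the second part of (4) is multiplied by $2^q$.*

Wang et al. work in the setting $p>n$. They state (6) with the smaller probability $1-(6|\mathcal G|+6)/(np)-3/n$, and their supplement derives it with $10752\sqrt3$ in place of $1360$.

**Remark 1.** Independence of the observations and the range $\alpha\le2$ are implicit in Wang et al., being hypotheses of the Lasso theorem they apply. We have also corrected misprints in their Lasso condition, where the sparsity appears as $k$ and $\sigma$ is defined without its square.

**Remark 2.** The earlier proof passes through the inequality
$$v^\top Sv\ge(\lambda_{\min}-27\Xi_h)|v|_2^2-54\,\Xi_h|v|_1^2/h,$$
which fails at $h=1$. To see this, take $p=n$, $\alpha=2$, and independent random signs as covariates. Then $\Upsilon_1=0$ and $\Xi_1=O(\log^2n/n)$. Yet one of $v=e_1\pm e_2$ has $v^\top Sv=2-2|S_{12}|$, and $|S_{12}|$ is of order $n^{-1/2}$. That proof therefore needs the minimum in (3) to be taken over $h\ge2$. Theorem 1 includes $h=1$.

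## 4. Discussion

The failure probability in Theorem 1 does not involve $|\mathcal G|$. The guarantee therefore applies when the number of Monte Carlo draws grows with $n$, and even when all admissible permutations or sign changes are used.

The first two bounds of Lemma 2 concern only the covariates. By (11) below, they reduce the analysis for any initial estimator, under any dependence among the errors, to a bound on $|\Delta|_1$. This is how Wang et al. treat clustered errors in their Theorem 2. We have not revisited the Cluster-Lasso rate that they use there.

# Supplement

## A. Proofs

### Lemma 1

We may assume $V,K>0$. Center the $Z_i$, so that $\|Z_i\|_k\le2K(qk)^q$. Choose an even integer $r\ge4$ with $t\le r\le2t$, and set
$$B=2eK(2q\ell)^q,\qquad\theta=\min\Big\{\sqrt{\frac r{2V}},\ \frac1{2Br^{q-1}}\Big\}.$$
Markov's inequality with exponent $2\ell$ gives $P(|Z_i|>B)\le(2n)^{-2}$. Also $\|Z_i\|_{2k}\le Bk^q/e$. For $2\le k\le r$, Cauchy–Schwarz and $(k/e)^k\le k!$ therefore give
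$$\mathbb E|Z_i|^k\le B^{k-2}\,\mathbb EZ_i^2+\frac{\|Z_i\|_{2k}^k}{2n}\le B^{k-2}\,\mathbb EZ_i^2+\frac{k!\,(Br^{q-1})^k}{2n}.$$
Now expand the $r$th power. Terms in which some $Z_i$ has exponent one have mean zero. Since $\theta B\le\theta Br^{q-1}\le1/2$,
$$\frac{\theta^r}{r!}\,\mathbb E\Big(\sum_iZ_i\Big)^r\le\prod_i\Big(1+\sum_{k=2}^r\frac{\theta^k\mathbb E|Z_i|^k}{k!}\Big)\le\prod_i\Big(1+\theta^2\mathbb EZ_i^2+\frac1{4n}\Big)\le e^{r/2+1/4}.$$
We have $r!\,e^{r/2+1/4}\le r^r$ at $r=4$, and hence for all $r\ge4$ by induction. Thus $\|\sum_iZ_i\|_t\le r/\theta=\max\{\sqrt{2Vr},2Br^q\}$, and $r\le2t$ finishes the proof. ∎

Two observations will be used when applying the lemma. First, $u^y\le(y/e)^ye^u$, with $u=|U/\kappa|^\alpha$ and $y=qk$, shows that
$$\|U\|_{\Psi_\alpha}\le\kappa\quad\Longrightarrow\quad\|U\|_{2k}\le\kappa(qk)^{q/2}\quad(k\ge1). \tag{7}$$
By Cauchy–Schwarz, Lemma 1 then applies to products $UU'$ with $K=\|U\|_{\Psi_\alpha}\|U'\|_{\Psi_\alpha}$. Second, by Markov's inequality,
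$$\|Z\|_t\le y/e\quad\Longrightarrow\quad P(|Z|>y)\le e^{-t}. \tag{8}$$

### Lemma 2

Take $t=\log(np^3)$, so that $2\le t\le3L$. Condition 2 gives $c\kappa^\star(\ell t)^q\le\sqrt{n\Gamma t}$. Hence the first term in Lemma 1 is the larger one whenever $K\le\kappa^\star$ and $V\ge n\Gamma/2$.

*Feasibility.* The $j$th entry of $S\bar m$ is the average of the variables $(\bar m^\top x_i)x_{ij}$, which have mean $a_j$ and variance at most $\Gamma$. The two factors have $\Psi_\alpha$-norms at most $\kappa|a|_2/\sqrt{\lambda_{\min}}$ and $\kappa\sqrt{\lambda_{\max}}$. Thus
$$\|(a-S\bar m)_j\|_t\le2\sqrt{\Gamma t/n}\le b/e .$$

*Group actions.* An entry of $X^\top GX$ has the form $\sum_i\pm x_{ij}x_{\pi(i)k}$, where $\pi$ is the permutation, or the identity in the case of sign changes. Its mean is zero, either because $\pi$ has no fixed point or because the signs cancel. Each term has second moment at most $\max_j\mathbb Ex_{1j}^4\le\Gamma$. Within either half, the terms involve disjoint rows and are independent. Applying Lemma 1 to each half gives
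$$\|(X^\top GX/n)_{jk}\|_t\le2\sqrt{2\Gamma t/n}\le b/e .$$
Bound the $t$th power of the largest entry by the sum over all $p^2$ entries, and average over $G$ by the triangle inequality. This gives $\|\rho\|_t\le p^{2/t}b/e$, so $P(\rho>b)\le p^2e^{-t}$.

*Errors.* Since $4e\sqrt3<14\sqrt2$ and $2ec\,3^q\le2^qC_{\alpha/2}$,
$$\|(X^\top\varepsilon/n)_j\|_t\le\max\{2\sigma\sqrt{t/n},\ c\kappa^2(\ell t)^q/n\}\le\lambda_1/(2e).$$

By (8), the total failure probability is at most $(p^2+2p)e^{-t}\le2/(np)$. ∎

### Lemma 3

Let $h$ attain the minimum in (3). By (7), $C_\alpha\kappa^2h/n\le\Xi_h\le\lambda_{\min}\le\mathbb Ex_{11}^2\le q^q\kappa^2$, so
$$n\ge4^qh. \tag{9}$$
Here we treat $h\ge2$. The case $h=1$ is in Supplement B.

Let $T$ be the set of averages of $d=\lfloor h/2\rfloor\ge h/3$ signed basis vectors, with repetition allowed. For $u,w\in T$, the vectors $u\pm w$ are $h$-sparse, and
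$$4(x_i^\top u)(x_i^\top w)=(x_i^\top(u+w))^2-(x_i^\top(u-w))^2 .$$
So $(x_i^\top u)(x_i^\top w)$ has standard deviation at most $\sqrt{\Upsilon_h}\,(|u|_2^2+|w|_2^2)/2$. Since $|u|_1,|w|_1\le1$, both factors obey the moment bound in (7), by the triangle inequality. Lemma 1 with $K=\kappa^2$ and $t=t_h$, followed by (8), gives
$$|u^\top(S-\Sigma)w|\le\Xi_h\big(|u|_2^2+|w|_2^2+1/h\big)\qquad\text{for all }u,w\in T, \tag{10}$$
except with probability at most $(2p)^he^{-t_h}=(h/(18n))^h\le18^{-h}h/n\le1/n$.

Fix data satisfying (10), and let $|v|_1=1$. Let $u$ be the average of $d$ independent vectors, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. Let $w$ be an independent copy of $u$. Then $\mathbb Eu=v$ and $\mathbb E|u|_2^2\le|v|_2^2+1/d$. Averaging (10) and rescaling gives, for every $v$,
$$|v^\top(S-\Sigma)v|\le\Xi_h\big(2|v|_2^2+7|v|_1^2/h\big).$$
If $|v|_1^2\le16s|v|_2^2$, then (3) bounds the right side by $\frac4{54}\lambda_{\min}|v|_2^2$. ∎

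### Theorem 1

Work on the events of Lemmas 2 and 3. Since $b<1$ and $\bar m$ is feasible at $\lambda=b$, the minimum of (1) is at most $(\delta+|\bar m|_1)b$. With the same $G$, the two variables in (2) differ by
$$\sqrt n\,(a-Sm)^\top\Delta+m^\top X^\top GX\Delta/\sqrt n .$$
Averaging the absolute value over $G$ and using $\delta\ge1$ gives
$$d_1(F,\hat F)\le\sqrt n\,\big(|a-Sm|_\infty+\rho|m|_1\big)|\Delta|_1\le\sqrt n\,b\,(\delta+|\bar m|_1)\,|\Delta|_1. \tag{11}$$

The Lasso optimality condition is $S\Delta=X^\top\varepsilon/n-\lambda_1\zeta$, where $\zeta$ is a subgradient of $|\cdot|_1$ at $\hat\beta$. Off the support of $\beta$ we have $\zeta_j\Delta_j=|\Delta_j|$, so $\zeta^\top\Delta\ge|\Delta|_1-2\sqrt s|\Delta|_2$. Hence
$$\Delta^\top S\Delta+\tfrac12\lambda_1|\Delta|_1\le2\lambda_1\sqrt s\,|\Delta|_2 .$$
In particular, Lemma 3 applies to $\Delta$, and
$$\tfrac12\lambda_1|\Delta|_1\le2\lambda_1\sqrt s\,|\Delta|_2-\tfrac12\lambda_{\min}|\Delta|_2^2\le2s\lambda_1^2/\lambda_{\min}.$$
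Substituting $|\Delta|_1\le4s\lambda_1/\lambda_{\min}$ and $\sqrt n\,b\le14\sqrt{\Gamma L}$ into (11) proves (5).

Finally, (4) gives
$$\lambda_1\le\big(14\sqrt2+(2\ell/L)^q\big)\,\sigma\sqrt{L/n}.$$
If $p\ge n$, then (9) gives $2\ell/L\le1+\log2/\log n\le1+1/(2q)$, so $(2\ell/L)^q\le\sqrt e$. For any $p$ we have $(2\ell/L)^q\le2^q$. This is at most $4$ when $\alpha\ge1$, and it is cancelled when the sample size constant is multiplied by $2^q$. In each case $\lambda_1\le24\sigma\sqrt{L/n}$, and $56\cdot24<1360$ proves (6). ∎

## B. The Boundary Case $h=1$

When $h=1$, condition (3) controls the variance of $x_{ij}^2$ but not that of $x_{ij}x_{ik}$. We use the entropic descent argument developed for bounded orthonormal systems by Burstein, Iosevich & Krause (2026a,b), and add Maurey sampling to handle large entries. Decompositions into level sets appear in Bourgain (2014) and Haviv & Regev (2016), and the symmetrization is of the kind used by Liang et al. (2015).

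We show that, with probability at least $1-1/n$,
$$v^\top Sv\ge\tfrac34v^\top\Sigma v-\Xi_1\qquad\text{for all }|v|_1\le1. \tag{12}$$
This gives Lemma 3 by homogeneity, since $16s\,\Xi_1\le\lambda_{\min}/108$.

Of the two tail assumptions in Condition 1, we use only the coordinatewise one. We may therefore rescale so that $q^q\kappa^2=1$. Then $\|x_{ij}^2\|_k\le k^q$ and $\Sigma_{jj}\le1$. The symbol $\lesssim$ hides constants that depend on $\alpha$ but not on the choice of $C_\alpha$. Set
$$t=\log(np^3),\quad B^2=e(2\ell)^q,\quad\Lambda=\frac{n\Xi_1}{B^2L},\quad\eta=\frac1{20},\quad\gamma=\frac1{400}.$$
The definition of $\Xi_1$ gives
$$n\Upsilon_1\le\Lambda^2B^4L,\qquad(\ell L)^q\lesssim n\Xi_1/C_\alpha,\qquad\Lambda\gtrsim C_\alpha, \tag{13}$$
so we may assume $\Lambda\ge1$. We twice use the bound $\|Z\|_t\lesssim t+\log\mathbb Ee^Z$ for $Z\ge0$, which follows by integrating Markov's inequality.

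**Clipping.** Write $x_{ij}=y_{ij}+z_{ij}+r_{ij}$, where $y_{ij}$ is $x_{ij}$ clipped to $[-1,1]$ and $y_{ij}+z_{ij}$ is $x_{ij}$ clipped to $[-B,B]$. As in Lemma 1, $P(r_{ij}\ne0)\le(2n)^{-2}$, so $\mathbb Er_{ij}^2+\mathbb Er_{ij}^4\lesssim1/n$. Apply Lemma 1 and (8) to each sum $\sum_ir_{ij}^2$. By convexity, except with probability $pe^{-t}$,
$$\mathbb E(r_1^\top v)^2+\frac1n\sum_i(r_i^\top v)^2\lesssim\frac{(\ell L)^q}n\lesssim\frac{\Xi_1}{C_\alpha}\qquad\text{for all }|v|_1\le1. \tag{14}$$

Next, $z_{ij}^2\le(x_{ij}^2-1)_+\le|x_{ij}^2-\Sigma_{jj}|$, so $\mathbb Ez_{ij}^4\le\Upsilon_1$. Let $W=\max_j\sum_iz_{ij}^4$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{W/B^4}\le p\,e^{2n\Upsilon_1/B^4}$. Therefore
$$\|W\|_t\lesssim\Lambda^2B^4L. \tag{15}$$

**Symmetrization.** Put $f_i=f_i(v)=(y_i+z_i)^\top v$, let $\xi_i$ be independent random signs, and define
$$D=\sup_{|v|_1\le1}\sum_i\big[(1-\eta)\mathbb Ef_i^2-(1+\eta)f_i^2\big],\qquad D'=\sup_{|v|_1\le1}\sum_i(\xi_i-\eta)f_i^2 .$$
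By Jensen's inequality, replacing $\mathbb Ef_i^2$ by an independent copy $\tilde f_i^2$ can only increase $\|D\|_t$. The summands become $(\tilde f_i^2-f_i^2)-\eta(\tilde f_i^2+f_i^2)$. Swapping each row with its copy at random multiplies the first bracket by $\xi_i$ and preserves the law. Hence $\|D\|_t\le2\|D'\|_t$.

**Two approximations.** Fix $X$ and $v$. After appending the negatives of the columns, we may regard $v$ as a probability vector in $\mathbb R^{2p}$.

For the $y_i$, start from the uniform probability vector $w_0$. Given $w_k$, let $g_k=\max_i|y_i^\top(v-w_k)|\le2$, and stop if $g_k=0$. Otherwise take a maximizing $i$. Let $\mu$ have the sign of $y_i^\top(v-w_k)$, with $|\mu|$ the power of two in $(g_k/2,g_k]$. Define the next probability vector by $w_{k+1,j}\propto w_{k,j}e^{\mu y_{ij}}$. By Hoeffding's lemma, the relative entropy $\sum_jv_j\log(v_j/w_{k,j})$ decreases by
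$$\mu y_i^\top v-\log\sum_jw_{k,j}e^{\mu y_{ij}}\ge|\mu|g_k-\mu^2/2\ge g_k^2/4 .$$
It is nonnegative and starts at no more than $\log(2p)$, so $\sum_kg_k^2\le4\log(2p)$. If $k(\tau)$ is the first $k$ with $g_k\le\gamma\tau$, then
$$\int_0^\infty k(\tau)\,2\tau\,d\tau\le\gamma^{-2}\sum_kg_k^2\lesssim L. \tag{16}$$

For the $z_i$, let $u$ be the average of $N$ basis vectors drawn independently from $v$. Expanding the fourth power gives $\mathbb E(z_i^\top(u-v))^4\le48N^{-2}\sum_jv_jz_{ij}^4$. So some such average $u_N$ satisfies
$$\sum_i(z_i^\top(u_N-v))^4\le48W/N^2. \tag{17}$$

**Level sets.** For $n^{-1/2}\le\tau\le B$, put
$$N(\tau)=\big\lceil\Lambda^{2/3}(B/\tau)^{3/2}\big\rceil,\qquad A_\tau=\{i:\ |y_i^\top w_{k(\tau)}+z_i^\top u_{N(\tau)}|>\tau\}.$$
Each of the first $k(\tau)$ updates is specified by a row and a signed power of two of size between $\gamma/(2\sqrt n)$ and $2$. There are at most $(2p)^N$ possible averages $u_N$. For a given pair of vectors, varying $\tau$ produces at most $n+1$ sets. Hence $A_\tau\in\mathcal A_{k(\tau),N(\tau)}$, for nonempty families $\mathcal A_{k,N}$ that depend only on $X$ and satisfy $\log|\mathcal A_{k,N}|\lesssim k\ell+NL$.

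Define $\Theta\ge0$ by
$$e^\Theta=1+\sum_{k\ge0,\,N\ge1}\frac{2^{-k-N}}{|\mathcal A_{k,N}|}\sum_{A\in\mathcal A_{k,N}}\exp\Big(2\gamma\sum_{i\in A}(\xi_i-\gamma)\Big).$$
Since $\cosh(2\gamma)\le e^{2\gamma^2}$, we have $\mathbb Ee^\Theta\le3$, so $\|\Theta\|_t\lesssim L$. By definition, every $A\in\mathcal A_{k,N}$ satisfies $\sum_{i\in A}(\xi_i-\gamma)\lesssim\Theta+k\ell+NL$.

If $i$ belongs to exactly one of $A_\tau$ and $\{i:|f_i|>\tau\}$, then either $\big||f_i|-\tau\big|\le2\gamma\tau$ or $|z_i^\top(u_{N(\tau)}-v)|>\gamma\tau$. Counting indices of the second kind by (17), we get
$$\sum_i(\xi_i-\gamma)\mathbf 1\{|f_i|>\tau\}\le2\,\#\{i:\big||f_i|-\tau\big|\le2\gamma\tau\}+C\Big(\Theta+k(\tau)\ell+N(\tau)L+\frac W{N(\tau)^2\tau^4}\Big),$$
where $C$ is an absolute constant.

Integrate against $2\tau\,d\tau$. Over $[0,B]$, the left side integrates to $\sum_i(\xi_i-\gamma)f_i^2$, and the range $\tau<n^{-1/2}$ contributes at most $1$. The first term on the right contributes at most
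$$2\big[(1-2\gamma)^{-2}-(1+2\gamma)^{-2}\big]\sum_if_i^2\le(\eta-\gamma)\sum_if_i^2 .$$
For the remaining terms, use (16) and
$$\int_0^BN(\tau)\,2\tau\,d\tau\le8\Lambda^{2/3}B^2,\qquad\int_0^B\frac{2\tau\,d\tau}{N(\tau)^2\tau^4}\le\frac2{\Lambda^{4/3}B^2}.$$
These bounds do not depend on $v$, so
$$D'\lesssim B^2\Theta+\ell L+\Lambda^{2/3}B^2L+\frac W{\Lambda^{4/3}B^2}.$$

**Conclusion.** By (15), (13) and $\ell\le B^2$,
$$\|D\|_t\le2\|D'\|_t\lesssim\Lambda^{2/3}B^2L=\Lambda^{-1/3}n\Xi_1\lesssim C_\alpha^{-1/3}n\Xi_1 .$$
By (8), $D\lesssim C_\alpha^{-1/3}n\Xi_1$ except with probability $e^{-t}$. Remove the clipping, in both the sample and the population, using (14) and $(u+u')^2\ge(1-\eta)u^2-u'^2/\eta$. Except with probability $(p+1)e^{-t}\le1/n$, we obtain
$$v^\top Sv\ge\frac{(1-\eta)^3}{1+\eta}\,v^\top\Sigma v-C'C_\alpha^{-1/3}\,\Xi_1\qquad\text{for all }|v|_1\le1,$$
where $C'$ depends on $\alpha$ but not on $C_\alpha$. The leading coefficient exceeds $3/4$, so (12) holds once $C_\alpha$ is large enough. This completes the proof of Lemma 3, and with it the proof of Theorem 1. ∎
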